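# Near-Lossless Streaming Loop-Closure Selection with a Quadratic Buffer in Single-Trajectory Graph-SLAM

Claude

*Autonomous unpublished manuscript*

*Abstract—* **A robot that receives loop-closures one at a time, and may use only $k$ of them, would like to keep those that maximize the log-determinant of the pose-graph Laplacian. Existing one-pass guarantees for this problem treat the objective as a generic submodular function. They give $1/4$ of the hindsight optimum with $k$ memory slots, and $1/2-\varepsilon$ with a larger buffer. We ask how large a buffer makes streaming essentially lossless. For a single odometry chain with arbitrary positive scalar weights and arbitrary arrival order, we give a deterministic one-pass policy that stores $O(k^2\varepsilon^{-4}\log(2/\varepsilon))$ closures. At all times, some set of at most $k$ stored closures achieves a $1-\varepsilon$ fraction of the optimal gain over odometry. The buffer size does not depend on the trajectory length, the stream length, or the weights. We also show that the exponent $2$ is optimal among buffer bounds polynomial in $1/\varepsilon$, even for randomized policies and chronological arrivals.**

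## I. Introduction

Graph-based simultaneous localization and mapping (SLAM) estimates a trajectory from odometry edges, which join consecutive poses, and loop-closure edges, which join revisited places. Closures accumulate throughout a mission, so a back-end with limited resources must choose among them. A standard criterion is the log-determinant of the reduced weighted Laplacian, which equals the logarithm of the weighted number of spanning trees [2]. It is monotone and submodular, so offline greedy selection of $k$ closures attains $1-1/\mathrm e$ of the best gain [2]–[4].

Vafaee and Khan [1] posed the streaming version. Each closure is seen once, at most $M$ closures can be buffered, and at most $k$ buffered closures are passed to the back-end. For $M=k$, they proved a $1/4$ guarantee for a preemptive rule based on [5]. Sieve methods give $1/2-\varepsilon$ with $M=O(k/\varepsilon)$ [6], [7].

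Submodularity alone cannot go further. For general monotone submodular objectives and large $k$, a ratio of $1/2+\varepsilon$ on a stream of length $T$ requires memory $\Omega(\varepsilon T/k^3)$ [9]; see also [8]. Methods designed for determinants of arbitrary vectors approximate the determinant within a factor $k^{O(k)}$ [10], [11], and a factor $k^{k(1-o(1))}$ is unavoidable for composable core-sets of polynomial size [10].

These results leave a basic question about the model of [1]. *Can a buffer whose size is independent of the mission do almost as well as storing every closure, and how large must it be?*

**Contributions.** For pose graphs whose odometry is a single chain:

- We give a deterministic one-pass policy with $M=O(k^2\varepsilon^{-4}\log(2/\varepsilon))$. Its buffer always contains a feasible set within $\varepsilon\min\{k,G\}$ of the optimal gain $G$ (Theorem 1).
- We deduce that any offline approximation ratio is attainable in one pass up to a factor $1-\varepsilon$. With a larger buffer, still polynomial in $k/\varepsilon$, the optimal determinant itself is preserved within a factor $1-\varepsilon$ (Corollary 1).
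- We show that, for any fixed $\delta>0$, no buffer of size $k^{2-\delta}\,\mathrm{poly}(1/\varepsilon)$ guarantees $1-\varepsilon$. A buffer of size $k\,\mathrm{polylog}\,k$ fails already for some constant $\varepsilon$ (Theorem 2).

Several ingredients have precedents. Preserving the best candidate in every future context is the idea behind spectral spanners [10]. Coarsening a summary when it overflows comes from incremental clustering [12]. Disjoint layers of summaries appear in deletion-robust optimization [13] and streaming network design [14]. Our lower bound follows the two-phase template used for streaming matching [15]. The main new step is a packing bound for closures along a chain (Lemma 3), which limits how many candidates a selection of $k$ closures can tell apart, over all weight scales at once.

As an illustration, take unit weights, one closure between poses 100 and 900, and another between poses 101 and 899. Whatever else is selected, the effective resistances across these two closures differ by at most 2. If the buffer is sure to offer an unused unit-weight closure of resistance at least 200, this difference is negligible. Our policy obtains such assurances from its own overflows.

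## II. Preliminaries and Problem Definition

### A. Notation

We write sets in sans-serif and matrices in bold. Logarithms are natural unless a base is shown. For a set function $g$, let $\Delta(e\mid\mathsf H)=g(\mathsf H\cup\{e\})-g(\mathsf H)$.

### B. Loop-Closures as Intervals

The odometry is a path $v_0,v_1,\dots$ with positive edge weights, and it may grow between arrivals. An edge of weight $w$ has resistance $1/w$. We identify each pose with its total odometry resistance from $v_0$, so poses are points on the real line. A closure $e$ has endpoints $a_e<b_e$ and *variance* $s_e=1/w(e)$. We set
$$\|e-e'\|=|a_e-a_{e'}|+|b_e-b_{e'}|.$$

Let $\mathbf L^o_t$ be the reduced odometry Laplacian at arrival $t$, and let $\mathbf q_e$ be the reduced incidence vector of $e$. The objective of [1] is
$$f_t(\mathsf S)=\log\det\Big(\mathbf L^o_t+\sum_{e\in\mathsf S}\mathbf q_e\mathbf q_e^\top/s_e\Big).$$
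On a path, $\mathbf q_e^\top(\mathbf L_t^o)^{-1}\mathbf q_{e'}$ is the length of $[a_e,b_e]\cap[a_{e'},b_{e'}]$. The *gain* over odometry is therefore
$$g(\mathsf S)\triangleq f_t(\mathsf S)-f_t(\varnothing)=\log\det(\mathbf I+\mathbf K_{\mathsf S}),\qquad \mathbf K_{\mathsf S}(e,e')=\frac{\big|[a_e,b_e]\cap[a_{e'},b_{e'}]\big|}{\sqrt{s_es_{e'}}}.\tag{1}$$
The gain does not depend on $t$, and it can be evaluated from three numbers per closure.

### C. Effective Resistance and Leverage

For a set $\mathsf H$ of closures, let $R_{\mathsf H}(e)$ be the effective resistance between $a_e$ and $b_e$ in the graph formed by the odometry and $\mathsf H$. The *leverage* of $e$ is $\ell_{\mathsf H}(e)=R_{\mathsf H}(e)/s_e$. The matrix determinant lemma gives
$$\Delta(e\mid\mathsf H)=\log\big(1+\ell_{\mathsf H}(e)\big)\qquad(e\notin\mathsf H).\tag{2}$$

### D. Problem Statement: The Buffer Needed for Near-Lossless Selection

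Closures $e_1,\dots,e_T$ arrive in sequence. A policy maintains a buffer $\mathsf M_t\subseteq\mathsf M_{t-1}\cup\{e_t\}$ with $|\mathsf M_t|\le M$, and an active set $\mathsf S_t\subseteq\mathsf M_t$ with $|\mathsf S_t|\le k$. Let $G_t$ be the largest gain of any set of at most $k$ closures among $e_1,\dots,e_t$.

**Formal Problem Statement.** Determine how large $M$ must be, as a function of $k$ and $\varepsilon$ alone, to guarantee $g(\mathsf S_T)\ge(1-\varepsilon)G_T$.

*Remark 1:* The guarantee of [1] concerns a shifted objective $h_t(\mathsf S)=g(\mathsf S)+h_t(\varnothing)$. A ratio for $g$ implies the same ratio for $h_t$ whenever $h_t(\varnothing)\ge0$, a condition also used in [1].

## III. A One-Pass Approximation Scheme for Loop-Closure Selection

Fix $\varepsilon\in(0,1]$ and let $\eta=\varepsilon/32$. The policy is a cascade of $k$ filters. Each filter maintains a *price* $p$, an estimate of the leverage that the buffer will still be able to offer after other closures have been selected.

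### A. Removal Rules at a Given Price

The *level* $\sigma_e$ of a closure is the largest integer power of two not exceeding $s_e$. For $p>0$, let $\bar p$ be the largest integer power of two not exceeding $p$. Two closures *share a cell* at price $p$ if they have the same level $\sigma$ and the same pair
$$\big(\lfloor a/\gamma\rfloor,\lfloor b/\gamma\rfloor\big),\qquad\gamma=\eta\bar p\sigma.$$
At price $0$, they share a cell if their levels and endpoints coincide.

A member $e$ of a set $\mathsf C$ is *removable* at price $p$ if one of the following holds.

- **(R1)** $b_e-a_e\le ps_e$.
- **(R2)** Another $e'\in\mathsf C$ shares a cell with $e$ and has $s_{e'}\le s_e$.
- **(R3)** Some $e'\in\mathsf C$ has $\sigma_{e'}<\sigma_e$ and $\|e-e'\|\le p(s_e-s_{e'})$.

A set with no removable member is *irreducible* at $p$. Its subsets are then irreducible too.

Because the grids are nested, a rule that holds at one price holds at all higher prices. For fixed closures, the prices at which a rule holds form a closed half-line or the empty set. Rule (R1) holds for large $p$, so every finite nonempty set has a least price at which some member is removable.

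### B. Cascaded Filters

Filter $j\in\{1,\dots,k\}$ has capacity
$$N_j=k+\Big\lceil 5000\,z_j^2\eta^{-2}\log_2(1/\eta)\Big\rceil,\qquad z_j=\frac1\eta+\min\Big\{2k,\frac{4k}{\eta^2j}\Big\}.\tag{3}$$
On overflow, it raises its price just enough to evict one closure, which it hands to the next filter. It also retains a *witness set* $\mathsf W_j$, a copy of its contents at the latest price increase.

**Algorithm 1** Cascaded Price Filters (one pass)

```
Initialize C_j ← ∅, W_j ← ∅, p_j ← 0 for j = 1,...,k.
for each arriving e_t do
    e ← e_t
    for j = 1,...,k do
        C_j ← C_j ∪ {e}
        if |C_j| ≤ N_j then leave the inner loop
        p ← least price ≥ p_j at which C_j has a removable member
        if p > p_j then set p_j ← p and W_j ← C_j
        e ← a member of C_j that is removable at price p_j
        C_j ← C_j \ {e}
    end for
    M_t ← union of all C_j and W_j; discard every other closure.
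end for
```

*Assumption 1:* **(C1)** The odometry is a single path. **(C2)** Every edge has a fixed positive scalar weight, and the policy can read $(a_e,b_e,s_e)$ when $e$ arrives. The weights and arrival order are otherwise arbitrary.

**Theorem 1 (Near-lossless buffer):** *Under Assumption 1, for every $k\ge1$ and $\varepsilon\in(0,1]$, Algorithm 1 stores $O(k^2\varepsilon^{-4}\log(2/\varepsilon))$ closures. At every time $t$, some $\mathsf S_t\subseteq\mathsf M_t$ with $|\mathsf S_t|\le k$ satisfies*
$$g(\mathsf S_t)\ \ge\ G_t-\varepsilon\min\{k,G_t\}.$$

The proof is in Appendix B. By (1), such a set can be found with $(2k/\varepsilon)^{O(k)}$ evaluations of determinants of order at most $k$, regardless of the mission length.

**Corollary 1:** *Under Assumption 1:*

*(i) Any offline $\alpha$-approximation algorithm, applied to $\mathsf M_t$, returns gain at least $\alpha(1-\varepsilon)G_t$. In particular, greedy returns at least $(1-1/\mathrm e-\varepsilon)G_t$ in polynomial time.*

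*(ii) A one-pass buffer of $O(k^6\varepsilon^{-4}\log(2k/\varepsilon))$ closures contains a feasible set whose weighted spanning-tree count is at least $1-\varepsilon$ times the hindsight optimum.*

*Proof:* Part (i) is immediate. For (ii), run Algorithm 1 with accuracy $\varepsilon/k$. The log-determinant loss is then at most $\varepsilon$, and $\mathrm e^{-\varepsilon}\ge1-\varepsilon$. ∎

Thus the $1/2$ barrier of [8], [9] does not extend to these pose graphs. Theorem 1 uses a buffer larger than the active set, so it does not improve the ratio for $M=k$. As in [1], it concerns the Laplacian surrogate and not the error of a nonlinear solver. The constants in (3) are large and have not been optimized.

## IV. Lower Bounds on the Buffer

The following bounds allow randomization, unlimited computation and unlimited side information about the past. The only restriction is that a discarded closure cannot be selected. A stream is *chronological* if closures arrive in nondecreasing order of their later endpoint, as they do on a moving robot.

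**Theorem 2 (Optimality of the exponent):** *There are absolute constants $c,c_0,\varepsilon_0>0$ such that each statement below holds for infinitely many $k$, even on chronological streams with unit odometry weights.*

*(i) Every policy with $M\le k^2\mathrm e^{-c\sqrt{\log k}}$ has a stream on which $\mathbb E\,g(\mathsf S_T)\le(1-\mathrm e^{-c\sqrt{\log k}})\,G_T$.*

*(ii) Every policy with $M\le k^{1+c_0/\log\log k}$ has a stream on which $\mathbb E\,g(\mathsf S_T)\le(1-\varepsilon_0)\,G_T$.*

*Consequently, for any constants $\delta,C>0$, a buffer of size $O(k^{2-\delta}\varepsilon^{-C})$ cannot guarantee ratio $1-\varepsilon$ for all $k$ and $\varepsilon$.*

The proof is in Appendix C. It hides the useful closures in one of many induced matchings, and reveals which one only at the final pose.

## V. Conclusion and Future Directions

On a single odometry chain, one pass and a mission-independent buffer recover almost all of the best log-determinant gain available to $k$ closures. Among buffer bounds polynomial in $1/\varepsilon$, the optimal exponent of $k$ is exactly two.

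Three questions remain. (i) The dependence on $\varepsilon$ and the constants would have to be reduced for deployment. (ii) For a small fixed $\varepsilon$, our bounds leave a gap between $k^{1+\Omega(1/\log\log k)}$ and $O(k^2)$. By Lemma 5, better buffers for all fixed $\varepsilon$ would also bound the density of Ruzsa–Szemerédi graphs with linear-size matchings. (iii) The packing argument uses the chain and scalar weights, and we do not know whether it extends to general backbones or full information matrices.

## Appendix

### A. Properties of the Leverage

We use standard facts on electrical networks [18, Ch. 2]. In particular, merging vertices cannot increase an effective resistance.

**Lemma 1:** *Let $\mathsf H$ be a finite set of closures, and let $e,e'$ be any closures.*

*(i) $\sum_{x\in\mathsf H}\ell_{\mathsf H}(x)\le\min\{|\mathsf H|,g(\mathsf H)\}$.*

*(ii) If $\mathsf D\subseteq\mathsf H$ and $\sum_{x\in\mathsf D}\ell_{\mathsf H}(x)\le\beta<1$, then $R_{\mathsf H\setminus\mathsf D}(e)\le R_{\mathsf H}(e)/(1-\beta)$.*

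*(iii) $R_{\mathsf H}(e)\le\|e-e'\|+R_{\mathsf H}(e')$.*

*(iv) Send a unit current from $a_e$ to $b_e$ through the odometry and $\mathsf H$. Let $U(x)$ be the absolute voltage across closure $x$. Then*
$$R_{\mathsf H}(e)\le\|e-e'\|+U(e'),\qquad\sum_{x\in\mathsf H}U(x)^2/s_x\le R_{\mathsf H}(e).$$

*Proof:* (i) The sum equals $\sum_\mu\mu/(1+\mu)$ over the eigenvalues of $\mathbf K_{\mathsf H}$, and $\mu/(1+\mu)\le\min\{1,\log(1+\mu)\}$.

(ii) Let $\mathbf L$ be the reduced Laplacian of the odometry and $\mathsf H$. The matrix $\sum_{x\in\mathsf D}\mathbf L^{-1/2}\mathbf q_x\mathbf q_x^\top\mathbf L^{-1/2}/s_x$ is positive semidefinite with trace at most $\beta$. Deleting $\mathsf D$ therefore leaves a Laplacian that dominates $(1-\beta)\mathbf L$.

(iii) Effective resistance is a metric, and it is at most the resistance along the chain.

(iv) No edge carries more than unit current, so the voltage between two poses is at most their distance along the chain. This gives the first inequality. The second holds because the total dissipated energy is $R_{\mathsf H}(e)$. ∎

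### B. Proof of Theorem 1

Fix a time $t$. We show that evicted closures remain close to retained ones, that irreducible sets of low leverage are small, and that every discarded closure has a substitute.

**Lemma 2 (Bounded drift):** *Suppose $e$ has been evicted from a filter whose current contents and price are $\mathsf C$ and $p$. Then either $b_e-a_e\le(1+4\eta)ps_e$, or some $e'\in\mathsf C$ satisfies*
$$s_{e'}\le s_e,\qquad\|e-e'\|\le p\big((1+4\eta)s_e-s_{e'}\big).\tag{4}$$

*Proof:* Start at $e$. Whenever the current closure was evicted by (R2) or (R3), move to the closure named in that rule. That closure left the filter later or is still present. The walk therefore ends at some $e'$ that lies in $\mathsf C$ or was evicted by (R1). Every rule used along the way still holds at price $p$.

Variances never increase along the walk, so the (R3) steps have total length at most $p(s_e-s_{e'})$. A maximal run of (R2) steps at level $\sigma$ stays inside one current cell, so its net displacement is at most $2\eta p\sigma$. Different runs have different levels, because (R3) lowers the level. Their displacements therefore sum to at most $4\eta p\sigma_e\le4\eta ps_e$. This proves (4).

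If $e'$ was evicted by (R1), then $b_e-a_e\le\|e-e'\|+ps_{e'}\le(1+4\eta)ps_e$. ∎

For a set $\mathsf Z$ of poses that includes the first and last pose, a *gap* is an open interval between consecutive points of $\mathsf Z$. We call $\mathsf Z$ a *skeleton* for $\mathsf H$ if, for each gap, the closures of $\mathsf H$ with an endpoint in that gap have total leverage $\ell_{\mathsf H}$ at most $\eta$.

**Lemma 3 (Packing bound):** *Let $\mathsf H$ have a skeleton $\mathsf Z$ with $|\mathsf Z|\le z$, where $z\ge1/\eta$. Let $\mathsf D$ be irreducible at a price $p>0$, with $\ell_{\mathsf H}(e)\le(1-3\eta)p$ for all $e\in\mathsf D$. Then*
$$|\mathsf D|\le5000\,z^2\eta^{-2}\log_2(1/\eta).$$

*Proof:* Write $\tau_e=ps_e$, and index a level $\sigma$ by $\tau=p\sigma$. Closures at this level have $\tau\le\tau_e<2\tau$, and its cells have side $\gamma>\eta\tau/2$. Since $\mathsf D$ is irreducible, it has at most one member per cell, and every member has $b_e-a_e>\tau_e$.

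*Step 1: Reduction to the skeleton.* Let $R^{\mathsf Z}(e)$ be the resistance between $a_e$ and $b_e$ in the bare chain after merging all of $\mathsf Z$ into one vertex. Each gap becomes a cycle through that vertex.

For $e\in\mathsf D$, at most two gaps contain an endpoint of $e$. Delete the closures of $\mathsf H$ with an endpoint in these gaps, and then merge all poses outside these gaps. The remaining closures become self-loops, so the resistance across $e$ becomes $R^{\mathsf Z}(e)$. Lemma 1(ii) gives
$$R^{\mathsf Z}(e)\le\frac{R_{\mathsf H}(e)}{1-2\eta}\le\frac{1-3\eta}{1-2\eta}\,\tau_e\le(1-\eta)\tau_e.\tag{5}$$

*Step 2: Short closures.* Call $e\in\mathsf D$ *short* if both endpoints lie in one closed gap, of length $L$, and $d=b_e-a_e\le L/2$. Then $R^{\mathsf Z}(e)=d(1-d/L)\ge d/2$. Together with (5) and $d>\tau_e$, this gives $d\le2\tau_e$ and $d>\eta L$. Hence the level of $e$ satisfies $\eta L/4<\tau<L/2$.

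Fix the gap and the level. There are at most $L/\gamma+2\le3L/(\eta\tau)$ grid intervals for $a_e$. Given one of them, there are at most $4\tau/\gamma+3\le9/\eta$ for $b_e$. The values $L/\tau$ over the possible levels sum to less than $8/\eta$. Each gap thus holds at most $216/\eta^3$ short closures, and their total number is at most $216z/\eta^3\le216z^2/\eta^2$.

*Step 3: Anchoring the other closures.* Assign each remaining $e\in\mathsf D$ two *anchors* $a^\circ,b^\circ\in\mathsf Z$ as follows, and set $y_e=|a_e-a^\circ|+|b_e-b^\circ|$.

- If both endpoints lie in one closed gap, of length $L$, use its left and right ends. Then $y_e<L/2$ and $R^{\mathsf Z}(e)=y_e-y_e^2/L$.
- Otherwise, use a nearest point of $\mathsf Z$ for each endpoint. An endpoint at distance $\rho$ from its anchor, in a gap of length $L$, contributes $\rho-\rho^2/L$ to $R^{\mathsf Z}(e)$. An endpoint in $\mathsf Z$ contributes zero.

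In both cases,
$$R^{\mathsf Z}(e)=y_e-\sum_i\rho_i^2/L_i,\qquad\sum_i\rho_i=y_e,\qquad0\le\rho_i\le L_i/2,\tag{6}$$
with at most two terms, where each $L_i$ is the length of a gap adjacent to an anchor. Thus $R^{\mathsf Z}(e)\ge y_e/2$, and (5) gives $y_e\le2\tau_e<4\tau$. A fixed anchor pair and level therefore account for at most $(8\tau/\gamma+2)^2\le(17/\eta)^2$ closures.

*Step 4: Each anchor pair uses few levels.* Among the closures with a given anchor pair, let $e'$ have the least variance. Suppose another one, $e$, has $\tau_e\ge6\tau_{e'}/\eta$. Then $\sigma_{e'}<\sigma_e$, and the failure of (R3) gives
$$\tau_e-\tau_{e'}<\|e-e'\|\le y_e+y_{e'}\le y_e+2\tau_{e'}.$$
Hence $y_e>(1-\eta/2)\tau_e$. By (5) and (6), some term satisfies $\rho_i^2/L_i>\eta\tau_e/4$. Using $\rho_i\le2\tau_e$ and $\rho_i\le L_i/2$, we obtain
$$\eta L_i/16<\tau_e<L_i/\eta.$$

At most four gaps are adjacent to the two anchors. All values $\tau_e$ for this pair thus lie in one interval with endpoint ratio $6/\eta$, or in one of four intervals with endpoint ratio $16/\eta^2$. An interval with ratio $\kappa$ meets at most $\log_2\kappa+2$ levels. Since $\eta\le1/32$, the number of levels is at most
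$$9\log_2(1/\eta)+29\le15\log_2(1/\eta).$$

There are at most $z^2$ anchor pairs. Therefore
$$|\mathsf D|\le z^2\eta^{-2}\big(216+15\cdot17^2\log_2(1/\eta)\big),$$
which is within the stated bound. ∎

**Lemma 4 (Substitution):** *Let $Q=\min\{k,G_t\}$. Let $\mathsf H$ consist of at most $k-1$ closures that have arrived, and let $e\notin\mathsf M_t\cup\mathsf H$ have arrived. Then some $e^*\in\mathsf M_t\setminus\mathsf H$ satisfies*
$$\Delta(e^*\mid\mathsf H)\ge\Delta(e\mid\mathsf H)-9\eta\min\{1,\Delta(e\mid\mathsf H)\}-\eta Q/k.$$

*Proof:* The closure $e$ was evicted from all $k$ filters. They are therefore full, and $\mathsf M_t\setminus\mathsf H$ is nonempty. Let $e^*$ maximize $\ell_{\mathsf H}$ on this set, and put
$$\Lambda=\ell_{\mathsf H}(e^*)>0,\qquad P=\frac{\Lambda}{1-3\eta},\qquad m=\min\Big\{k,\Big\lceil\frac{k}{\eta Q}\Big\rceil\Big\}.$$

*Step 1: A small skeleton.* The endpoints of $\mathsf H$, with the first and last pose, form a skeleton of size at most $2k$.

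For a second skeleton, place mass $\ell_{\mathsf H}(x)$ on each endpoint of each $x\in\mathsf H$. The total mass is at most $2Q$ by Lemma 1(i). Select the first pose and scan to the right. Select the current pose whenever the mass after the previous selection, up to and including the current pose, exceeds $\eta$. Finally, select the last pose. Each gap has mass at most $\eta$, and at most $2+2Q/\eta$ poses are selected.

For $j\le m$ we have $j\le2k/(\eta Q)$, so $2Q/\eta\le4k/(\eta^2j)$. Thus $\mathsf H$ has a skeleton of size at most $z_j$ for every $j\le m$.

*Step 2: The first $m$ prices are at most $P$.* Suppose $p_j>P$ for some $j\le m$. The witness set $\mathsf W_j$ has $N_j+1$ members and is irreducible at every price below $p_j$. Hence $\mathsf W_j\setminus\mathsf H$ is irreducible at $P$ and has more than $N_j-k$ members. Each has leverage at most $\Lambda=(1-3\eta)P$. This contradicts Lemma 3.

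*Step 3: The leverage of $e$.* We claim that
$$\ell_{\mathsf H}(e)\le(1+4\eta)\big(P+\eta Q/k\big).\tag{7}$$
Apply Lemma 2 to filters $1,\dots,m$. If its first alternative holds for any of them, then $R_{\mathsf H}(e)\le b_e-a_e\le(1+4\eta)Ps_e$, and (7) follows.

Otherwise we obtain closures $x_j\in\mathsf C_j$ for $j\le m$. They are distinct because the sets $\mathsf C_j$ are disjoint. For every $\theta\ge P$, they satisfy
$$\|e-x_j\|\le\theta\big((1+4\eta)s_e-s_{x_j}\big).\tag{8}$$
If some $x_j\notin\mathsf H$, then $R_{\mathsf H}(x_j)\le Ps_{x_j}$. Lemma 1(iii) and (8) again give $R_{\mathsf H}(e)\le(1+4\eta)Ps_e$.

In the remaining case, all $x_j$ lie in $\mathsf H$. Then $m<k$, so $1/m\le\eta Q/k$. Take $\theta=P+1/(2m)$. Combining Lemma 1(iv), (8), and the inequality $U\le\theta s+U^2/(4\theta s)$ gives
$$R_{\mathsf H}(e)\le(1+4\eta)\theta s_e+\frac{U(x_j)^2}{4\theta s_{x_j}}.$$
Average over $j$ and use the energy bound in Lemma 1(iv):
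$$\Big(1-\frac1{4\theta m}\Big)\ell_{\mathsf H}(e)\le(1+4\eta)\theta.$$
Here $1/(4\theta m)\le1/2$, and $(1-x)^{-1}\le1+2x$ on $[0,1/2]$. It follows that $\ell_{\mathsf H}(e)\le(1+4\eta)(P+1/m)$, which proves (7).

*Step 4: From leverage to gain.* Inequality (7) implies $\Lambda+\eta Q/k\ge(1-7\eta)\ell_{\mathsf H}(e)$. By (2),
$$\Delta(e^*\mid\mathsf H)+\eta Q/k\ \ge\ \log\big(1+(1-7\eta)\ell_{\mathsf H}(e)\big).$$
By concavity, the right side is at least $(1-7\eta)\Delta(e\mid\mathsf H)$. It is also at least $\Delta(e\mid\mathsf H)+\log(1-7\eta)\ge\Delta(e\mid\mathsf H)-9\eta$. These two bounds prove the lemma. ∎

*Proof of Theorem 1:* The buffer holds at most $\sum_j(2N_j+1)$ closures, and
$$\sum_{j=1}^kz_j^2\le\frac{2k}{\eta^2}+2\int_0^\infty\min\Big\{2k,\frac{4k}{\eta^2x}\Big\}^2dx\le\frac{34k^2}{\eta^2}.$$
With (3), this gives the stated buffer size.

Start with an optimal set $\mathsf S=\{o_1,\dots,o_n\}$, where $n\le k$, and process $i=1,\dots,n$. If $o_i\notin\mathsf M_t$, apply Lemma 4 with $\mathsf H_i=\mathsf S\setminus\{o_i\}$, and replace $o_i$ in $\mathsf S$ by its substitute. The final set lies in $\mathsf M_t$.

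Each $\mathsf H_i$ contains $o_{i+1},\dots,o_n$. Summing over the replaced elements and using submodularity,
$$\sum_i\Delta(o_i\mid\mathsf H_i)\le\sum_{i=1}^n\Delta\big(o_i\mid\{o_{i+1},\dots,o_n\}\big)=G_t.$$
Hence $\sum_i\min\{1,\Delta(o_i\mid\mathsf H_i)\}\le Q$. The total loss is at most $9\eta Q+\eta Q\le\varepsilon Q$. ∎

### C. Proof of Theorem 2

An *$(r,J)$-RS graph* is a simple graph whose edges split into $J$ induced matchings of $r$ edges each. A matching is induced if no other edge of the graph joins two of its vertices. For infinitely many $n$, such graphs on $n$ vertices exist with each of the following parameter choices:

- **(a)** $r\ge n\,\mathrm e^{-O(\sqrt{\log n})}$ and $J=\Omega(n)$ [16];
- **(b)** $r=\Omega(n)$ and $J=n^{\Omega(1/\log\log n)}$ [17].

**Lemma 5 (Hidden matching):** *Suppose an $(r,J)$-RS graph on $n$ vertices exists, and let $k=2n-r+1$. Every policy with $M\le rJ/4$ has a chronological stream, with unit odometry weights, on which*
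$$\mathbb E\,g(\mathsf S_T)\le\Big(1-\frac{r}{7k\log(100k/r)}\Big)G_T.$$

*Proof:* Take poses $v_0,\dots,v_{2n+2}$, and place graph vertex $i\in\{1,\dots,n\}$ at $v_{2i-1}$. In the first phase, present the graph's edges as unit-weight closures in chronological order.

Next choose one of the $J$ matchings uniformly at random. Let $\mathsf F$ consist of its $2r$ poses and $v_{2n+1}$. Let $\mathsf X$ consist of all other poses except $v_{2n+2}$, so that $|\mathsf X|=k-r$. In the second phase, present a *tie* from each pose of $\mathsf X$ to $v_{2n+2}$, that is, a closure of weight $\omega=100k/r$.

The reduced determinant does not depend on the grounded pose, so ground $v_{2n+2}$. The odometry determinant is $1$, and $\mathrm e^{g(\mathsf S)}$ is the determinant of the reduced Laplacian with $\mathsf S$ added.

*A good solution.* Select all ties and the chosen matching, which makes $k$ closures. The ties add $\omega$ to the diagonal entries indexed by $\mathsf X$. Expand the determinant in powers of $\omega$. All coefficients are nonnegative, and the leading one is the principal minor on $\mathsf F$. No two poses of $\mathsf F$ are consecutive. This minor therefore has $r$ blocks $\left[\begin{smallmatrix}3&-1\\-1&3\end{smallmatrix}\right]$ and one block $[2]$, and so
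$$\mathrm e^{G_T}\ge2\cdot8^r\,\omega^{k-r}.\tag{9}$$

*An arbitrary solution.* Suppose $|\mathsf S|\le k$, and $\mathsf S$ omits $j$ ties and contains $h$ edges of the chosen matching. It then has at most $r+j$ first-phase closures. Let $d_v$ count those incident to $v$. Since the matching is induced,
$$\sum_{v\in\mathsf F}d_v\le r+j+h.$$
Also $\sum_{v\in\mathsf X}(2+d_v)\le4k$. The diagonal entry at $v$ is at most

- $\omega+2+d_v\le\omega\,\mathrm e^{(2+d_v)/\omega}$, if $v\in\mathsf X$ is tied;
- $2+d_v\le(\omega/2)\,\mathrm e^{(2+d_v)/\omega}$, if $v\in\mathsf X$ is untied;
- $2+d_v\le2(3/2)^{d_v}$, if $v\in\mathsf F$.

Hadamard's inequality now gives
$$\mathrm e^{g(\mathsf S)}\le\omega^{k-r}\,2^{-j}\,\mathrm e^{4k/\omega}\,2^{2r+1}(3/2)^{r+j+h}\le2\cdot6^r(3/2)^h\,\mathrm e^{r/25}\,\omega^{k-r}.\tag{10}$$
Since $h\le r$ and $\omega\ge100$, this also shows that $G_T\le k\log\omega$.

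*Averaging.* The buffer at the end of the first phase is independent of the chosen matching. The policy's output therefore has $\mathbb E\,h\le M/J\le r/4$. By (9) and (10),
$$\mathbb E\big[G_T-g(\mathsf S_T)\big]\ge r\Big(\log\frac43-\frac14\log\frac32-\frac1{25}\Big)\ge\frac r7.$$
Some fixed matching has at least this expected loss. Dividing by $G_T\le k\log\omega$ completes the proof. ∎

*Proof of Theorem 2:* In Lemma 5, $k=\Theta(n)$. Family (a) has $rJ/4\ge k^2\mathrm e^{-O(\sqrt{\log k})}$ and relative loss at least $\mathrm e^{-O(\sqrt{\log k})}$, which gives (i). Family (b) has $rJ/4\ge k^{1+\Omega(1/\log\log k)}$ and relative loss $\Omega(1)$, which gives (ii).

For the last assertion, take $\varepsilon=\frac12\mathrm e^{-c\sqrt{\log k}}$. A buffer of size $O(k^{2-\delta}\varepsilon^{-C})$ then has at most $k^{2-\delta+o(1)}$ slots, so (i) applies for large $k$. ∎
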